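\documentclass{elsart}
\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Optimal Shortcut to Adiabaticity for a Quantum Piston}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Stefanatos on the fastest adiabatic-like expansion of a quantum piston, assisted by a harmonic potential whose stiffness is bounded in absolute value. The original proof applies Pontryagin's maximum principle and then eliminates switching sequences. We replace both steps by the monotonicity of one explicit function, which is checked with the product rule. The argument covers every expansion factor greater than one and all measurable controls that respect the bound and keep the length of the piston positive. It gives the minimum time together with the existence and uniqueness of the optimal control.
\end{abstract}

\end{frontmatter}

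\section{Introduction}

A quantum system whose parameters vary slowly keeps the populations of its energy levels almost unchanged. Shortcuts to adiabaticity are protocols that reach the same final populations in a short time \cite{Chen10,Review19}. For a particle in a box with a moving wall, the quantum piston, del Campo and Boshier \cite{Box12} constructed such protocols by adding a time-dependent harmonic potential. Stefanatos \cite{Piston13} found the fastest of them when the stiffness of this potential is bounded in absolute value: the potential should first be as repulsive as possible, and then as attractive as possible.

The proof in \cite{Piston13} is the only one of this theorem known to us. Like the earlier treatment of harmonic traps \cite{Cooling11}, it rests on the maximum principle \cite{Pontryagin}. Direct arguments have been given for neighboring problems. For a condensate constrained to expand monotonically, Stefanatos and Li \cite{BEC12} supplement the maximum principle with a comparison of speeds at equal positions and with an argument based on Stokes' theorem. For a pendulum of variable length, Ternovski, Kamzolkin and Ilyutko \cite{Pendulum} avoid the maximum principle by bounding the momentum from both ends of each monotone arc.

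In this paper we also work from both ends of the motion, but we keep time as the independent variable, so the motion need not be monotone. The tool is the Wronskian computation of Sturm's comparison theory \cite{Sturm}. That computation is classical. Our contribution is to observe that two Wronskians, joined at a suitable instant, form a monotone function which settles the whole problem. Section \ref{sec:problem} recalls the model and Section \ref{sec:proof} contains the proof, which uses no result from the cited works. In Section \ref{sec:discussion} we compare it with the earlier arguments, and we conclude in Section \ref{sec:conclusion}.

\section{The Expansion Problem for a Quantum Piston}
\label{sec:problem}

\subsection{Adiabatic-Like Expansion}

A particle of mass $m$ is confined between hard walls at $x=0$ and $x=a(t)>0$. Suppose that it also feels the potential $k(t)x^2/2$, where
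\begin{equation}
\label{k}
m\ddot a=-ka.
\end{equation}
If the moving wall is at rest at the beginning and at the end, then the final populations of the levels of the box equal the initial ones \cite{Box12}. We wish to pass in this way from the length $a_0$ to the length $\gamma a_0$, with $\gamma>1$, as fast as the restriction $|k(t)|\leq k_0$ permits.

\subsection{Control Formulation}

Measure time in units of $\sqrt{m/k_0}$, put $x_1=a/a_0$ and $u=k/k_0$, and let $x_2$ be the derivative of $x_1$ with respect to the rescaled time. Equation (\ref{k}) becomes
\begin{equation}
\label{system}
\dot x_1=x_2,\qquad \dot x_2=-ux_1.
\end{equation}
A \emph{transfer} of duration $T$ consists of a measurable control $u:[0,T]\to[-1,1]$ and an absolutely continuous trajectory $(x_1,x_2)$ which satisfies (\ref{system}) almost everywhere, starts at $(1,0)$, ends at $(\gamma,0)$, and has $x_1>0$ throughout. Controls that agree almost everywhere are identified. In particular, the endpoint conditions $u(0)=u(T)=0$ of \cite{Piston13} can be imposed at no cost.

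\begin{prob}
\label{problem}
Given $\gamma>1$, find the transfers of least duration.
\end{prob}

\section{The Shortest Shortcut from a Monotone Function}
\label{sec:proof}

As in \cite{Piston13}, an arc with $u=-1$ is labeled $X$, an arc with $u=1$ is labeled $Y$, and $XY$ stands for the first followed by the second. The next statement is Theorem 4 in the arXiv version of that paper, with existence and uniqueness made explicit.

\begin{thm}[Optimal solution]
\label{main}
For $\gamma>1$ let
\begin{equation}
\label{times}
T_X=\sinh^{-1}\sqrt{\frac{\gamma^2-1}{2}},\qquad
T_Y=\sin^{-1}\left(\frac{1}{\gamma}\sqrt{\frac{\gamma^2-1}{2}}\right).
\end{equation}
Problem \ref{problem} has exactly one solution. It has the form $XY$, its duration is $T_*=T_X+T_Y$, and its control is
\begin{equation}
\label{optimal}
u_*(t)=\left\{\begin{array}{rl}-1, & \quad 0<t<T_X,\\ 1, & \quad T_X<t<T_*.\end{array}\right.
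\end{equation}
\end{thm}

\begin{pf*}{Proof.}
By (\ref{times}) we have $0<T_Y<\pi/2$ and
\begin{equation}
\label{match}
\sinh T_X=\gamma\sin T_Y,\qquad
\cosh T_X=\sqrt{\frac{\gamma^2+1}{2}}=\gamma\cos T_Y.
\end{equation}
Hence the positive arcs $x_1=\cosh t$ on $[0,T_X]$ and $x_1=\gamma\cos(T_*-t)$ on $[T_X,T_*]$ meet with equal values and slopes. With $x_2=\dot x_1$, they form a transfer with control $u_*$.

Now take any transfer of duration $T\leq T_*$. We show that it is this one. Put $s=\min\{T,T_X\}$, so that $0\leq s\leq T_X$ and $0\leq T-s\leq T_Y$, and define
\begin{equation}
\label{F}
F(t)=\left\{\begin{array}{ll}
x_1(t)\cosh(s-t)+x_2(t)\sinh(s-t), & \quad 0\leq t\leq s,\\
x_1(t)\cos(t-s)-x_2(t)\sin(t-s), & \quad s\leq t\leq T.
\end{array}\right.
\end{equation}
Both expressions equal $x_1(s)$ at $t=s$, so $F$ is absolutely continuous. By (\ref{system}), almost everywhere,
\begin{equation}
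\label{dF}
\dot F(t)=\left\{\begin{array}{ll}
-(1+u)\,x_1\sinh(s-t), & \quad 0<t<s,\\
-(1-u)\,x_1\sin(t-s), & \quad s<t<T.
\end{array}\right.
\end{equation}
Since $|u|\leq1$, $x_1>0$ and $T-s<\pi/2$, the function $F$ is nonincreasing. On the other hand, the boundary conditions and (\ref{match}) give
\begin{equation}
\label{chain}
F(0)=\cosh s\leq\cosh T_X=\gamma\cos T_Y\leq\gamma\cos(T-s)=F(T).
\end{equation}
Thus $F$ is constant, and both inequalities in (\ref{chain}) are equalities. The equalities force $s=T_X$ and $T-s=T_Y$, so $T=T_*$. Setting $\dot F=0$ in (\ref{dF}) then gives $u=u_*$ almost everywhere, and the control determines the trajectory.\qed
\end{pf*}

\section{Discussion}
\label{sec:discussion}

The proof has a simple mechanical reading. A wall that starts from rest at $1$ cannot be beyond $\cosh s$ at time $s$. A wall that must come to rest at $\gamma$ after a further time $T-s<\pi/2$ must already have reached $\gamma\cos(T-s)$. These are the inequalities $F(0)\geq F(s)\geq F(T)$. For our choice of $s$ they are incompatible when $T<T_*$, and they leave a single motion when $T=T_*$.

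The proof in \cite{Piston13} invokes the maximum principle, shows that the zeros of the switching function are simple, and excludes in turn the sequences $XYX$, $YXY$ and $YX$. It then computes the point where the two remaining arcs meet. Of these steps we retain only the last, in the form (\ref{match}). Moreover, the maximum principle supplies necessary conditions, so that route also needs the existence of a minimizer in the open region $x_1>0$, a point not discussed in \cite{Piston13}. Here the candidate is compared directly with its competitors, and no existence theorem for optimal controls is needed.

The two proofs are related. Each line of (\ref{F}) is the Wronskian of $x_1$ with a solution, vanishing at $s$, of the equation with extreme stiffness. Equivalently, $F=\lambda_1x_1+\lambda_2x_2$, where $(\lambda_1,\lambda_2)$ is the adjoint vector that appears in \cite{Piston13} for a switch from $X$ to $Y$ at time $s$. The difference is that we pair this vector with an arbitrary trajectory, which turns it into a certificate of global optimality.

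One could instead adapt the comparison at equal positions used in \cite{BEC12} and in Lemma 3 of \cite{Pendulum}. This picture also appears, as an illustration, in Section 4 of \cite{Piston13}. For a wall that always moves outward it gives $x_2^2\leq\min\{x_1^2-1,\gamma^2-x_1^2\}$, and one then estimates the improper integral $T=\int_1^\gamma dx_1/x_2$. Problem \ref{problem}, however, allows the wall to stop, retreat or overshoot, and such motions need a further argument. In (\ref{dF}) the velocity $x_2$ has canceled, so they need no separate treatment.

Finally, the same function measures exactly the time lost by a suboptimal control. Every transfer has $T\geq T_*>T_Y$, so we may define $F$ by (\ref{F}) with $s=T-T_Y$. Integrating (\ref{dF}) and using (\ref{match}), we obtain
\begin{eqnarray}
\cosh(T-T_Y)-\cosh T_X&=&\int_0^s(1+u)\,x_1\sinh(s-t)\,dt\nonumber\\
&&{}+\int_s^T(1-u)\,x_1\sin(t-s)\,dt.
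\end{eqnarray}
The left side is an increasing function of the delay $T-T_*$ and vanishes with it. The right side is a weighted distance from $u$ to the control that switches from $-1$ to $1$ at time $s$.

\section{Conclusion}
\label{sec:conclusion}

For the quantum piston with auxiliary stiffness $|k|\leq k_0$, we recovered the minimum expansion time of \cite{Piston13} and showed that exactly one control attains it. Beyond checking that the two arcs fit together, the proof consists of the derivative (\ref{dF}) and the inequalities (\ref{chain}).

\begin{thebibliography}{9}

\bibitem{Chen10}
Chen, X., Ruschhaupt, A., Schmidt, S., del Campo, A., Gu\'ery-Odelin, D., \& Muga, J.G. (2010). Fast optimal frictionless atom cooling in harmonic traps: Shortcut to adiabaticity. \emph{Phys. Rev. Lett.}, 104, 063002.

\bibitem{Box12}
del Campo, A., \& Boshier, M.G. (2012). Shortcuts to adiabaticity in a time-dependent box. \emph{Sci. Rep.}, 2, 648.

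\bibitem{Review19}
Gu\'ery-Odelin, D., Ruschhaupt, A., Kiely, A., Torrontegui, E., Mart\'inez-Garaot, S., \& Muga, J.G. (2019). Shortcuts to adiabaticity: Concepts, methods, and applications. \emph{Rev. Mod. Phys.}, 91, 045001.

\bibitem{Pontryagin}
Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., \& Mishchenko, E.F. (1962). \emph{The Mathematical Theory of Optimal Processes}. New York: Interscience.

\bibitem{Piston13}
Stefanatos, D. (2013). Optimal shortcuts to adiabaticity for a quantum piston. \emph{Automatica}, 49, 3079--3083. arXiv:1301.5137.

\bibitem{BEC12}
Stefanatos, D., \& Li, J.-S. (2012). Time-optimal adiabatic-like expansion of Bose-Einstein condensates. arXiv:1203.1639.

\bibitem{Cooling11}
Stefanatos, D., Schaettler, H., \& Li, J.-S. (2011). Minimum-time frictionless atom cooling in harmonic traps. \emph{SIAM J. Control Optim.}, 49, 2440--2462.

\bibitem{Sturm}
Sturm, C. (1836). M\'emoire sur les \'equations diff\'erentielles lin\'eaires du second ordre. \emph{J. Math. Pures Appl.}, 1, 106--186.

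\bibitem{Pendulum}
Ternovski, V., Kamzolkin, D., \& Ilyutko, V. Rest-to-rest control of a variable-length pendulum: Switching counts and minimum time. Preprint, arXiv:2612.42738.

\end{thebibliography}

\end{document}
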